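# Exact Sample Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample elicitation asks an agent for a draw from her distribution instead of the distribution itself. We ask whether a score can make one exact draw her *only* best response. No fixed score can, but a score that depends on a random seed shown to the agent can. On every standard Borel space we construct such a score from one report and one ground truth sample, and its expectation is a multiresolution logarithmic scoring rule. Sampling from the wrong distribution therefore costs exactly a weighted sum of Kullback–Leibler divergences.

We then ask whether such a score can be continuous, as a neural network would be. On $[0,1]^d$ it can if and only if $d=1$. More generally, a compact metric space carries a continuous loss under which leaving the support of one's belief never pays if and only if its covering dimension is at most one. On every such space, continuous losses elicit an exact sample with probability arbitrarily close to one.

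## 1 Introduction

An agent who cannot write down a complex distribution may still be able to produce an example from it. Wei et al. (2021) introduced *sample elicitation* to pay for such examples. Their stated goal is a score under which a sample from the true distribution $P$ earns strictly more than a sample from any other $Q$. Their mechanisms compare $n$ reports with $n$ references through a neural estimate of an $f$-divergence, and are approximately proper when the density ratio is bounded and smooth. They close by asking for fewer samples and for strict incentives.

The stated goal meets an immediate obstacle. An agent who knows $P$ randomizes only when she is indifferent, so she can never strictly prefer to sample. This suggests that the designer should supply the randomness. *Is there a random score whose unique optimal report is an exact draw from the agent's belief? Can it charge a divergence for errors, and can it be continuous?*

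Existence alone is easy, since one can ask for a uniformly random quantile. Our results concern the other two questions.

First, we construct a seeded score for which acting on a false belief $Q$ costs exactly $\sum_j a_j\,\mathrm{KL}(P_j\|Q_j)$. Here $P_j$ and $Q_j$ are the restrictions to a sequence of partitions, and the designer chooses the partitions and the weights $a_j$ (Theorem 3.1). Nothing is assumed about $P$, and nothing is estimated.

Second, we show that continuity is governed by topological dimension (Theorem 4.2). On a compact space of dimension at least two, *every* continuous loss has a finitely supported belief for which all optimal reports lie outside the support. The agent then strictly prefers a point that she knows cannot occur. In dimension at most one this can always be avoided, while sampling almost exactly.

**Related work.** Schoenebeck and Yu (2020) and Clinton et al. (2025) give prior-free mechanisms for continuous data that are approximately truthful. Fair ensemble scores (Ferro, 2014) and black-box proper losses (Frongillo et al., 2022) are exactly proper, but they assume that the reports are independent draws from one distribution. Even under that assumption, Frongillo et al. show that one report admits no strictly proper loss, and that no fixed number of reports implements cross-entropy. Showing the agent a seed removes both obstructions and the assumption.

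Our construction starts from the exponential race, or Gumbel-max trick (Yellott, 1977). Its usual extensions (Maddison et al., 2014; Berthet et al., 2020) perturb log-probabilities, whereas an expected payment must be linear in the belief. Splitting extreme-value noise along a tree is familiar from nested logit models (Cardell, 1997). We split Fréchet variables additively, using a result of Getoor (1979). Multiresolution logarithmic scores appear in the prediction markets of Dudík et al. (2021).

Blau and Michaeli (2018) show that no fixed distortion measure stably preserves distributions. Our impossibility result covers random losses and the weaker requirement of preserving supports. In potential theory that requirement is Frostman's maximum principle (Landkof, 1972), and relating maximum principles to sweeping by duality goes back to Choquet and Deny (1956). For symmetric diffusions, Hino (2013), Eriksson-Bique and Murugan (2026), and Chen and Murugan (2026) bound the martingale dimension by studying Euclidean images of the space, as we do. Our losses need not be symmetric or come from a Dirichlet form. The gluing in our converse resembles that of Laakso (2000).

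**Notations.** For a loss $\ell$ we write $\ell(r,P)=\int\ell(r,y)\,P(dy)$, and likewise for other kernels. The point mass at $y$ is $\delta_y$, and $\mathrm{TV}$ is total variation distance. A compact metric space has $\dim\Omega\le1$ if it has finite open covers of arbitrarily small mesh in which each point lies in at most two sets.

## 2 Preliminary

### 2.1 Seeded Sample Elicitation

Let $\Omega$ be a standard Borel space. The agent believes that a ground truth sample $x^*$ has law $P$, which the designer does not know. She reports one point $r\in\Omega$ and is paid a constant minus $\ell(r,x^*)$.

A *loss* is a function $\ell:\Omega\times\Omega\to[0,\infty]$ with $\ell(r,y)=0$ if and only if $r=y$. If a real-valued score $S$ makes an agent who is certain of $y$ strictly prefer to report $y$, then $S(y,y)-S(r,y)$ is a loss with the same incentives. A *best report* is a minimizer of $\ell(\cdot,P)$.

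**Why a seed is needed.** Suppose that a fixed real-valued score $S$ makes sampling from $P$ optimal for every $P$. Under $P=t\delta_x+(1-t)\delta_y$, the reports $x$ and $y$ then tie for all $t\in(0,1)$. Hence $S(x,y)=S(y,y)$, and the score ignores the report.

**Definition 2.1.** A *seeded loss* is a jointly measurable family of losses $\ell_U$. The seed $U$ is independent of $x^*$ and is shown to the agent before she reports. The family is *$\delta$-exact* if, for every $P$, there is a random point $X\sim P$, coupled with $U$, that is the unique best report with probability at least $1-\delta$. It is *exact* if $\delta=0$, and we then write $X=r_U(P)$.

A strategy $r$ may depend on the seed and on private randomness. Under an exact loss, its regret is
$$\mathrm{Reg}_P(r)=\mathbb E\bigl[\ell_U(r,P)-\ell_U(r_U(P),P)\bigr].$$
Every strategy whose law differs from $P$ has positive regret.

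### 2.2 Random Quantiles and Fréchet Variables

The following observation combines inverse transform sampling with the classical quantile score (see Gneiting and Ranjan, 2011).

**Proposition 2.2.** *For $U$ uniform on $(0,1)$, the loss $U(y-r)_++(1-U)(r-y)_+$ is exact on $[0,1]$. Composed with a Borel injection into $[0,1]$, it gives a bounded exact loss on any $\Omega$.*

Indeed, the best reports are the $U$-quantiles. The quantile is almost surely unique and has the law of the belief, so it almost surely lies in the image of the injection.

To obtain KL divergences we use different noise. Write $Z\sim\mathrm{Fr}(t)$ if $Z=t/E$ with $E$ standard exponential. For $t>s>0$ there is a law $\nu_{s,t}$ on $(0,\infty)$ such that
$$R\sim\nu_{s,t},\quad Z\sim\mathrm{Fr}(s)\text{ independent}\quad\Longrightarrow\quad R+Z\sim\mathrm{Fr}(t).\tag{1}$$
See Lemma C.1.

## 3 Sample Elicitation: A Racing Approach

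### 3.1 Elicitation with one ground truth sample

On a finite set, give each outcome $y$ an independent standard exponential $E_y$, and charge $1/E_y$ when $y$ occurs and was not reported. The agent maximizes $P(r)/E_r$, so her report has law $P$. If she acts on $Q$, then by Lemma C.2(ii) her expected charge at $y$ is $\log(1/Q(y))$.

On a continuous space every point may have probability zero, so the race must be run on cells. Running independent races at successive scales does not suffice, because the prizes available inside a cell affect which cell the agent chooses. Identity (1) lets us account for this effect exactly.

Fix nested finite Borel partitions $\Pi_0=\{\Omega\},\Pi_1,\Pi_2,\dots$ that separate points. Let $A_j(y)$ be the cell of $\Pi_j$ containing $y$, and let $P_j=(P(A))_{A\in\Pi_j}$. Fix weights $a_j>0$ for $j\ge1$ with
$$\sum_ja_j=1,\qquad\sum_ja_j\log|\Pi_j|<\infty,$$
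and put $t_j=\sum_{i\ge j}a_i$.

> **Algorithm 1** Race scoring mechanism with ground truth
>
> 1. For each $j\ge1$ and $A\in\Pi_j$, independently draw $R_A\sim\nu_{t_{j+1},t_j}$. Show $U=(R_A)$ to the agent.
> 2. Given her report $r$ and the ground truth $x^*$, charge
> $$\ell_U(r,x^*)=\sum_{j\ge1}R_{A_j(x^*)}\,\mathbf 1\{r\notin A_j(x^*)\}.$$

**Theorem 3.1.** *The loss in Algorithm 1 has the following properties.*

1. *It is exact.*
2. *For every $Q$ and every $y$,*
$$\mathbb E\,\ell_U(r_U(Q),y)=\sum_ja_j\log\frac1{Q(A_j(y))}.$$
*Consequently $\mathrm{Reg}_P(r_U(Q))=\sum_ja_j\,\mathrm{KL}(P_j\|Q_j)$.*
3. *If a strategy $r$ and $r_U(P)$ fall in different cells of $\Pi_1$ with probability $\alpha$, then $\mathrm{Reg}_P(r)\ge\alpha^2/4$. In particular, every strategy with law $Q$ has regret at least $\mathrm{TV}(P_1,Q_1)^2/4$.*

The proof, in §A.1, shows that the best total prize inside each cell is a Fréchet variable whose law depends only on the mass and level of that cell.

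**Corollary 3.2.** *On $[0,1]^d$, take the dyadic partitions and $a_j=2^{-j}$. A best-responding agent is charged at most $2d\log2$ in expectation, and*
$$\mathrm{Reg}_P(r_U(Q))\ge2\,W_1(P,Q)^2,$$
*where $W_1$ is the Wasserstein distance for the sup norm.*

### 3.2 Elicitation with peer samples

Now suppose that $n\ge2$ agents share the belief $P$ and that ground truth is expensive.

> **Algorithm 2** Race scoring mechanism with peers
>
> 1. Privately give each agent $i$ an independent seed $U_i$, and collect her report $r_i$.
> 2. With probability $\lambda$, obtain one sample $x^*$ and charge each agent $\ell_{U_i}(r_i,x^*)$. Otherwise charge $\ell_{U_i}(r_i,r_{i+1})$, with indices modulo $n$.

**Theorem 3.3.** *For every $\lambda\in[0,1]$, the profile $r_i=r_{U_i}(P)$ is a strict Bayesian Nash equilibrium, and its reports are independent draws from $P$. For every $\lambda>0$ it is the only equilibrium, up to null sets.*

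Corollary 3.2 and Theorem 3.3 are proved in §A.2.

**Remark 3.4.** (1) Replacing $\Pi_j$ by $\Pi_{j+J}$ and letting $J\to\infty$ makes the regret in Theorem 3.1(2) increase to $\mathrm{KL}(P\|Q)$. This is the divergence that Wei et al. estimate when $f=-\log$. (2) Summing over independent seeds elicits any number of independent samples from one agent, with a single ground truth sample. (3) The mechanism elicits a draw from the agent's *belief*. If that belief is the empirical distribution of the samples she holds, she returns one of them. If she holds a noisy signal of $x^*$, she returns a posterior sample. (4) The charges are unbounded. Proposition 2.2 gives bounded charges without the KL formula.

## 4 Continuous Scores and Dimension

The race loss is discontinuous across cell boundaries. One might hope to smooth it, or to replace it by a neural network. In this section $\Omega$ is a compact metric space, and continuous losses are real-valued. We begin with a minimal requirement on any sampler.

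**Definition 4.1.** A loss is *faithful* if every finitely supported belief has at least one best report in its support.

**Theorem 4.2.** *The following are equivalent.*

- *(a) $\dim\Omega\le1$.*
- *(b) There is a faithful loss such that $\ell(\cdot,y)$ is continuous for each $y$.*
- *(c) For every $\delta>0$ there is a $\delta$-exact seeded loss such that every $\ell_U$ is jointly continuous and faithful.*

The proof is in §A.3. Faithfulness produces, on each finite set, a Markov chain along which $\ell(\cdot,y)$ is a supermartingale until the chain hits $y$. Continuity forces this chain to travel back and forth many times between nearby points. In two dimensions, that takes more quadratic variation than bounded supermartingales have. For the converse, we attach races to Green functions of electrical networks.

**Corollary 4.3.** *If $\Omega$ carries an exact seeded loss with every $\ell_U$ jointly continuous, then $\dim\Omega\le1$. On $[0,1]^d$ such a loss exists if and only if $d=1$. For $d\ge2$, none exists even if exactness is required only for beliefs with a smooth positive density.*

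The proof is in §A.4.

**Remark 4.4.** (1) The impossibility uses our definition of a loss: for each seed, an agent who is certain of $y$ strictly prefers to report $y$.

(2) It also uses that the report is a bare point of $\Omega$. Milutin's lemma (Pełczyński, 1968) gives a continuous surjection $\psi$ from the Cantor set onto $\Omega$, and weakly continuous probability measures $\mu_y$ carried by $\psi^{-1}(y)$. Let the agent report a point $c$ of the Cantor set, and charge the quantile loss averaged over $\mu_{x^*}$. This charge is continuous. Her best report has law $\int\mu_y\,P(dy)$, so $\psi(c)\sim P$.

## 5 Concluding Remarks

A seed makes sample elicitation strict and exact with one report and one reference, and lets the designer charge KL divergences without estimating them. In dimension two and higher, the price is discontinuity.

One case remains open. For one-dimensional spaces that do not embed in the line, such as the circle, Theorem 4.2 gives continuous $\delta$-exact losses for every $\delta>0$. We do not know whether $\delta=0$ is attainable there.

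## References

- Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- Y. Blau and T. Michaeli. The perception-distortion tradeoff. *CVPR*, 2018.
- N. S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory* 13, 1997.
- A. Chen and M. Murugan. Bounding martingale dimension by spectral dimension. arXiv:2610.39312, 2026.
- G. Choquet and J. Deny. Modèles finis en théorie du potentiel. *J. Analyse Math.* 5, 1956.
- A. Clinton et al. A Cramér–von Mises approach to incentivizing truthful data sharing. arXiv:2506.07272, 2025.
- M. Dudík, X. Wang, D. Pennock, and D. Rothschild. Log-time prediction markets for interval securities. *AAMAS*, 2021.
- S. Eriksson-Bique and M. Murugan. Martingale and analytic dimensions. arXiv:2609.38583, 2026.
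- C. Ferro. Fair scores for ensemble forecasts. *Q. J. R. Meteorol. Soc.* 140, 2014.
- R. Frongillo, D. Kimpara, and B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761, 2022.
- R. K. Getoor. The Brownian escape process. *Ann. Probab.* 7, 1979.
- T. Gneiting and R. Ranjan. Comparing density forecasts using threshold- and quantile-weighted scoring rules. *J. Bus. Econ. Stat.* 29, 2011.
- M. Hino. Upper estimate of martingale dimension for self-similar fractals. *Probab. Theory Relat. Fields* 156, 2013.
- W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton, 1941.
- T. Laakso. Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. *Geom. Funct. Anal.* 10, 2000.
- N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.
- C. Maddison, D. Tarlow, and T. Minka. A\* sampling. *NeurIPS*, 2014.
- A. Pełczyński. Linear extensions, linear averagings, and their applications to linear topological classification of spaces of continuous functions. *Dissertationes Math.* 58, 1968.
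- G. Schoenebeck and F.-Y. Yu. Learning and strongly truthful multi-task peer prediction: a variational approach. arXiv:2009.14730, 2020.
- J. Wei, Z. Fu, Y. Liu, X. Li, Z. Yang, and Z. Wang. Sample elicitation. *AISTATS*, 2021. arXiv:1910.03155.
- J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.* 15, 1977.

# Appendix

## A Proofs of Theorems

### A.1 Proof of Theorem 3.1

View the cells as a tree, treating cells at different levels as different nodes. Fix a belief $Q$. The *value* of a branch $A_j\supset A_{j+1}\supset\cdots$ is $\sum_{i\ge j}R_{A_i}Q(A_i)$. Let $V_A$ be the supremum of the values of branches starting at $A$, and let $M_A$ be the maximum of $V_B$ over the children $B$ of $A$. Below the root we have $V_A=R_AQ(A)+M_A$.

**Lemma A.1.** *For $A\in\Pi_j$ we have $M_A\sim\mathrm{Fr}(t_{j+1}Q(A))$ and, if $j\ge1$, $V_A\sim\mathrm{Fr}(t_jQ(A))$. Almost surely, exactly one branch starting at level 1 has value $M_\Omega$, namely the branch that always takes the child with the largest $V$. It equals $(A_j(X_Q))_j$ for a random point $X_Q\sim Q$.*

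**Lemma A.2.** *For every $y$, $\mathbb E\,\ell_U(X_Q,y)=\sum_ja_j\log(1/Q(A_j(y)))$.*

The lemmas are proved in §B.1 and §B.2. For every report $r$,
$$\ell_U(r,P)+\sum_jR_{A_j(r)}P(A_j(r))=\sum_AR_AP(A).\tag{2}$$
By Lemma A.2, $\mathbb E\,\ell_U(X_P,P)\le\sum_ja_j\log|\Pi_j|<\infty$. Taking $r=X_P$ therefore shows that the right side of (2) is almost surely finite. Minimizing the loss is then the same as maximizing the value of the branch of $r$. Lemma A.1 gives part 1, with $r_U(P)=X_P$, and Lemma A.2 gives part 2.

For part 3, let $\Delta$ be the winning margin among $(V_A)_{A\in\Pi_1}$ under $P$. By (2), a report in a losing cell has excess loss at least $\Delta$. Lemma C.2(iii) gives $\Pr[\Delta\le s]\le2s$. Hence
$$\mathrm{Reg}_P(r)\ge\int_0^\infty(\alpha-2s)_+\,ds=\alpha^2/4.$$
Finally, $\alpha\ge\mathrm{TV}(P_1,Q_1)$ by the coupling inequality. ∎

### A.2 Proofs of Corollary 3.2 and Theorem 3.3

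For the corollary, the expected charge is at most $\sum_j2^{-j}jd\log2=2d\log2$. Let $g$ be 1-Lipschitz, and let $c_j(y)$ be the center of $A_j(y)$. The increment $g(c_j(y))-g(c_{j-1}(y))$ is constant on cells of $\Pi_j$ and has absolute value at most $2^{-j-1}$. Summing the increments gives
$$W_1(P,Q)\le\sum_j2^{-j}\,\mathrm{TV}(P_j,Q_j).$$
Jensen's and Pinsker's inequalities now give $2W_1^2\le\sum_j2^{-j}\mathrm{KL}(P_j\|Q_j)$.

For the theorem, let $Q^{(i)}$ be the law of $r_i$. Agent $i$'s reference is independent of her seed and has law $B^{(i)}=\lambda P+(1-\lambda)Q^{(i+1)}$. Her unique best response is $r_{U_i}(B^{(i)})$, which has law $B^{(i)}$ and finite expected loss. This proves the first claim. In any equilibrium,
$$Q^{(i)}-P=(1-\lambda)(Q^{(i+1)}-P)\quad\text{for all }i.$$
If $\lambda>0$, going around the cycle gives $Q^{(i)}=P$, and hence $r_i=r_{U_i}(P)$. ∎

### A.3 Proof of Theorem 4.2

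Clearly (c) implies (b).

#### (b) implies (a)

**Lemma A.3.** *Assume (b). Let $f=\Phi(\ell(\cdot,y_1),\dots,\ell(\cdot,y_k))$, where $\Phi:\mathbb R^k\to\mathbb R^2$ is polynomial. Then $f(\Omega)$ has area zero.*

The lemma is proved in §B.3. The functions $\ell(\cdot,y)$ separate points, so by Stone–Weierstrass such maps $f$ are dense in $C(\Omega,\mathbb R^2)$.

Suppose that $\dim\Omega\ge2$. Take $f_0$ and $\eta$ from Theorem C.3(i), and choose such an $f$ within $\eta/2$ of $f_0$. Then $f-z$ vanishes somewhere whenever $|z|\le\eta/2$. Thus $f(\Omega)$ contains a disc, contradicting the lemma.

#### (a) implies (c)

A *network* $\Gamma$ is a finite graph without loops whose edges are copies of $[0,1]$. It has conductances $c_e>0$ and vertex weights $\kappa_v\ge0$, with some $\kappa_v>0$ in each component. On continuous functions with square-integrable derivative on each edge, put
$$\mathcal E_\Gamma(u)=\sum_ec_e\int_e|u'|^2+\sum_v\kappa_vu(v)^2.$$
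This is a squared Hilbert norm with a continuous reproducing kernel $G_\Gamma$. A *network kernel* on $\Omega$ is a function $G(r,y)=G_\Gamma(\phi(r),\phi(y))$ with $\phi:\Omega\to\Gamma$ continuous.

**Lemma A.4.** *Let $G$ be a network kernel with map $\phi$. Let $K_1,\dots,K_m$ be disjoint compact sets of diameter at most $\eta>0$, on each of which $\phi$ is constant.*

- *(i) For finitely supported $P$, the maximum of $G(\cdot,P)$ is attained on the support of $P$.*
- *(ii) Let $\chi_i:\Omega\to[0,1]$ be continuous and vanish off $K_i$, and let $z_i>0$. Then $G+\sum_iz_i\min\{\chi_i(r),\chi_i(y)\}$ is a network kernel whose map is constant on each set $\{\chi_i=1\}$.*
- *(iii) If $\dim\Omega\le1$, then $G$ can be uniformly approximated by network kernels $G'$ whose maps are constant on each $K_i$ and which satisfy $G'(r,y)<G'(y,y)$ whenever $r$ and $y$ are at distance at least $2\eta$.*

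The lemma is proved in §B.4.

**Step 1: random cells.** By Theorem C.3(ii) we may assume $\Omega\subset\mathbb R^3$, with the sup norm. Independently for each $j\ge1$, shift the grid of side $2^{-j}$ along the diagonal by an offset uniform on $\{i2^{-j}/m_j:0\le i<m_j\}$. Choose the integers $m_j$ so that $\sum_j3/m_j\le\delta/2$. Let $\Pi_j$ be the partition of $\Omega$ generated by the first $j$ grids, and let $n_j$ be a deterministic bound on $|\Pi_j|$.

Let $\theta_j(y)$ be the distance from $y$ to the walls of grid $j$, divided by $2^{-j-1}/m_j$. Then $\Pr[\theta_j(y)<1]\le3/m_j$. Put $\Theta_j=\min_{i\le j}\theta_i$ and $b_j=1-2^{-j}$. For $A\in\Pi_j$ define
$$K_A=A\cap\{\Theta_j\ge b_j\},\qquad\chi_A=\mathbf 1_A\min\Bigl\{1,\frac{(\Theta_j-b_j)_+}{b_{j+1}-b_j}\Bigr\},\qquad C_A=\{\chi_A=1\}.$$
At the root, set $K_\Omega=C_\Omega=\Omega$ and $\chi_\Omega=1$.

Each $K_A$ is compact, each $\chi_A$ is continuous, and $K_B\subset C_A$ whenever $B$ is a child of $A$. The sums $\sum_{A\in\Pi_j}\chi_A$ decrease to the indicator of $\Omega^\circ=\{\inf_j\theta_j\ge1\}$. Each fixed point lies in $\Omega^\circ$ with probability at least $1-\delta/2$.

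**Step 2: the loss.** Choose reciprocals of integers $s_j$ with $\sum_j9n_js_j\le\delta/2$. Give each $A\in\Pi_j$ an independent $Z_A\sim\mathrm{Fr}(1)$, and round it to
$$\hat Z_A=\min\{s_j\lceil Z_A/s_j\rceil,\ 1/s_j\}.$$

Start from the one-vertex kernel $G_0=1$. Suppose that the map of $G_{j-1}$ is constant on each $C_A$ with $A\in\Pi_{j-1}$. Apply Lemma A.4(iii) to the sets $K_A$, $A\in\Pi_j$, with $\eta=2^{-j}$, to get $G_j'$ with $\|G_j'-G_{j-1}\|_\infty\le\epsilon_js_j$. Then set
$$G_j(r,y)=G_j'(r,y)+\epsilon_j\sum_{A\in\Pi_j}\hat Z_A\min\{\chi_A(r),\chi_A(y)\}.$$
By Lemma A.4(ii), the construction can continue. Each stage has finitely many possible inputs, and we fix one choice of $G'_j$ for each.

It remains to specify $\epsilon_j$. By compactness, there is a deterministic $\gamma_i\in(0,\epsilon_is_i]$ such that $G_i(y,y)-G_i(r,y)\ge\gamma_i$ whenever $|r-y|\ge2^{1-i}$. Take $\epsilon_1=1$, and choose each later $\epsilon_j>0$ so that
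$$2\epsilon_j/s_j\le4^{-j}\min_{1\le i<j}\gamma_i.$$
Since $\|G_j-G_{j-1}\|_\infty\le2\epsilon_j/s_j$, the kernels converge uniformly to a kernel $G$ with
$$\|G-G_i\|_\infty\le\gamma_i/3.\tag{3}$$
Thus $\ell_U(r,y)=G(y,y)-G(r,y)$ is jointly continuous, measurable in the seed, and positive off the diagonal. It is faithful because Lemma A.4(i) passes to uniform limits.

**Step 3: an exact sample.** Fix $P$, condition on the grids, and put $w_A=\int\chi_A\,dP$. Descend the tree as follows. At $A$, race the variables $w_BZ_B$ of its children against an independent dummy with law $\mathrm{Fr}(w_A-\sum_Bw_B)$. Move to the winning child, or stop if the dummy wins. By Lemma C.2(i), the descent reaches $A$ with probability $w_A$.

If the descent $A_0,A_1,\dots$ never stops, let $X$ be the point of $\bigcap_jK_{A_j}$. The probability of never stopping and having $X\in A$ is
$$\lim_k\sum_{B\in\Pi_k,\,B\subset A}w_B=P(A\cap\Omega^\circ).$$
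If the descent stops, draw $X$ from $P$ conditioned on $\Omega\setminus\Omega^\circ$. Then $X\sim P$. Averaged over the grids, the descent stops with probability at most $\delta/2$.

Call level $j$ *bad* if some $Z_A$ at that level exceeds $1/s_j$, or if the race at $A_{j-1}$ has winning margin at most $4s_j$. The first event has probability at most $n_js_j$. By Lemma C.2(iii), the second has probability at most $\sum_Aw_A\cdot8s_j/w_A\le8n_js_j$, where the sum is over $A\in\Pi_{j-1}$ with $w_A>0$. So with probability at least $1-\delta$, the descent never stops and no level is bad.

**Step 4: on this event, $X$ is the unique best report.** Let $H_j=G_j(\cdot,P)$. We claim that $H_j$ is maximal at every point of $C_{A_j}$, and is at least $\epsilon_js_j$ below its maximum outside $K_{A_j}$. For $j=0$, the function is constant and the second statement is vacuous.

For the induction step, put $m=\max H_{j-1}$ and $z=w_{A_j}Z_{A_j}>4s_j$. There are three regions.

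- On $K_{A_j}\subset C_{A_{j-1}}$, the function $G_j'(\cdot,P)$ is constant. So $H_j$ is largest on $C_{A_j}$, where it is constant and at least $m+\epsilon_j(z-s_j)$.
- On $A_{j-1}\setminus K_{A_j}$, the margin and the rounding bound give $H_j\le m+\epsilon_js_j+\epsilon_j(z-4s_j+s_j)=m+\epsilon_j(z-2s_j)$.
- Outside $A_{j-1}$, which requires $j\ge2$, we have $H_j\le m-\epsilon_{j-1}s_{j-1}+2\epsilon_j/s_j\le m$.

This proves the claim. By (3), every maximizer of the continuous function $G(\cdot,P)$ lies in every $K_{A_j}$, and therefore equals $X$. ∎

### A.4 Proof of Corollary 4.3

Consider the countably many finitely supported beliefs with rational weights and atoms in a fixed countable dense set. Under an exact loss, almost surely each of them has a best report in its support. By joint continuity, the same then holds for all finitely supported beliefs. So $\ell_U$ is almost surely faithful, and Theorem 4.2 gives $\dim\Omega\le1$. Proposition 2.2 covers $d=1$.

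Suppose now that exactness on $[0,1]^d$ holds only for smooth positive densities. For a finitely supported $P$, choose such beliefs $P^{(n)}\to P$ weakly, with mass at most $2^{-n}$ outside the $1/n$-neighborhood of the support of $P$. By Borel–Cantelli, the reports $r_U(P^{(n)})$ almost surely accumulate at a point of that support. Since $\ell_U(\cdot,P^{(n)})\to\ell_U(\cdot,P)$ uniformly, this point is a best report for $P$. The previous paragraph now applies. ∎

## B Lemmas and Proofs

### B.1 Proof of Lemma A.1

Let $V_A^{(n)}$ be the optimal value when the sums stop at level $n$. Then $V_A^{(n)}\uparrow V_A$. Define $\tilde V_A^{(n)}$ in the same way, but add a terminal reward $Q(B)Z_B$ at each $B\in\Pi_n$, with independent $Z_B\sim\mathrm{Fr}(t_{n+1})$.

Backward induction using (1) and Lemma C.2(i) gives $\tilde V_A^{(n)}\sim\mathrm{Fr}(t_jQ(A))$ for $A\in\Pi_j$. Moreover,
$$0\le\tilde V_A^{(n)}-V_A^{(n)}\le\max_{B\in\Pi_n}Q(B)Z_B\sim\mathrm{Fr}(t_{n+1}),$$
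and the right side tends to zero in probability. This gives the law of $V_A$, and hence that of $M_A$.

The variables $\max_{A\in\Pi_n}V_A\sim\mathrm{Fr}(t_n)$ are nonincreasing in $n$, so they tend to zero almost surely. The greedy branch therefore attains $M_\Omega$. It visits only cells of positive mass, where the best child is almost surely unique. Every other branch thus has a smaller value.

Fix a path $A_0,\dots,A_n$ with $Q(A_n)>0$. Let $W_j$ be the event that $A_j$ is the best child of $A_{j-1}$. We show by downward induction that $M_{A_{j-1}},W_j,\dots,W_n$ are independent. The case $j=n$ is Lemma C.2(i).

Suppose the statement holds for $j+1$. The events $W_{j+1},\dots,W_n$ depend only on variables strictly below $A_j$, and are independent of $M_{A_j}$. They are therefore independent of the values $V$ of $A_j$ and its siblings. These values determine $W_j$ and $M_{A_{j-1}}$, which are independent of each other by Lemma C.2(i). This completes the induction.

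Since $\Pr[W_j]=Q(A_j)/Q(A_{j-1})$, the greedy branch passes through $A_n$ with probability $Q(A_n)$. Its law is thus the image of $Q$ under $y\mapsto(A_j(y))_j$. This map is a Borel injection, so it has a Borel image and a Borel inverse. Applying the inverse gives $X_Q$. ∎

### B.2 Proof of Lemma A.2

Write $A_j=A_j(y)$ and $q_j=Q(A_j)$. If some $q_j=0$, then $X_Q\notin A_j$ almost surely, and both sides are infinite because $\mathbb ER_{A_j}=\infty$ (Lemma C.1). So assume that all $q_j>0$.

With $W_j$ as in §B.1, let $F_j=\{X_Q\notin A_j\}=(W_1\cap\dots\cap W_j)^c$. Fix $n$ and define
$$Y_n=V_{A_n}/q_n,\qquad Y_i=R_{A_i}+\mathbf 1_{W_{i+1}}Y_{i+1}\quad(1\le i<n).$$
Splitting $F_j$ according to the last $i\le j$ at which $W_i$ fails gives
$$\sum_{j\le n}R_{A_j}\mathbf 1_{F_j}+\frac{M_{A_n}}{q_n}\mathbf 1_{F_n}=\sum_{i\le n}\mathbf 1_{W_i^c}Y_i.\tag{4}$$

We claim that $\mathbb E[Y_i\mid V_{A_i}]=V_{A_i}/q_i$. This holds for $i=n$, so assume it for $i+1$. Given $R_{A_i}$ and the values of all children of $A_i$, the conditional mean of $\mathbf 1_{W_{i+1}}Y_{i+1}$ is $\mathbf 1_{W_{i+1}}M_{A_i}/q_{i+1}$. The event $W_{i+1}$ has probability $q_{i+1}/q_i$ and is independent of $(R_{A_i},M_{A_i})$. Hence
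$$\mathbb E[Y_i\mid R_{A_i},M_{A_i}]=R_{A_i}+M_{A_i}/q_i=V_{A_i}/q_i,$$
which proves the claim.

The largest value among the siblings of $A_i$ has law $\mathrm{Fr}(t_i(q_{i-1}-q_i))$ and is independent of $(Y_i,V_{A_i})$. By Lemma C.2(ii) and summation by parts, the right side of (4) has mean
$$\sum_{i\le n}t_i\log\frac{q_{i-1}}{q_i}=\sum_{j\le n}a_j\log\frac1{q_j}+t_{n+1}\log\frac1{q_n}.\tag{5}$$

We next bound the terminal term in (4). Let $V^*$ be the supremum of the values of branches from level 1 that avoid $A_n$, or zero if there are none. It is independent of $M_{A_n}$, and it is at most $M_\Omega\sim\mathrm{Fr}(1)$. On $F_n$ we have $M_{A_n}\le V^*$. So Lemma C.2(ii) gives
$$\mathbb E\Bigl[\frac{M_{A_n}}{q_n}\mathbf 1_{F_n}\Bigr]\le t_{n+1}\log\Bigl(1+\frac1{t_{n+1}q_n}\Bigr)\le t_{n+1}\log\frac1{q_n}+t_{n+1}\log\Bigl(1+\frac1{t_{n+1}}\Bigr).$$
Combining this with (4) and (5), and using that $q_j$ is nonincreasing, we obtain
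$$\sum_{j\le n}a_j\log\frac1{q_j}-t_{n+1}\log\Bigl(1+\frac1{t_{n+1}}\Bigr)\le\mathbb E\sum_{j\le n}R_{A_j}\mathbf 1_{F_j}\le\sum_{j\ge1}a_j\log\frac1{q_j}.$$
Let $n\to\infty$ and apply monotone convergence. ∎

### B.3 Proof of Lemma A.3

Let $D_0=\{y_1,\dots,y_k\}$. For $w\notin D_0$, put
$$g_w=\ell(\cdot,w)\big/\min_j\ell(y_j,w).$$
This function is continuous, vanishes at $w$, and is at least 1 on $D_0$.

**Step 1: a Markov chain.** Let $D\subset\Omega\setminus D_0$ be a nonempty finite set whose distinct points have $f$-values at least $h>0$ apart. Fix $r\in D\cup D_0$ and let $F=(D\cup D_0)\setminus\{r\}$. By faithfulness, $\min_{r'\in F}\ell(r',P)\le\ell(r,P)$ for every belief $P$ on $F$. The minimax theorem then gives a probability vector $p(r,\cdot)$ on $F$ with
$$\sum_{r'\in F}p(r,r')\,\ell(r',y)\le\ell(r,y)\qquad\text{for all }y\in F.$$
Let $(X_t)$ be the chain on $D\cup D_0$ with these transitions. It moves at every step, and $\ell(X_t,y)$ is a supermartingale until the hitting time $T_y$. Start the chain in $D$, and let $\tau$ be the hitting time of $D_0$.

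**Step 2: an upper bound on $\mathbb E\tau$.** If a submartingale $N_t$ takes values in $[0,B]$, then the identity $N_{t+1}^2-N_t^2=2N_t\Delta N_t+(\Delta N_t)^2$ gives $\mathbb E\sum_t(\Delta N_t)^2\le B^2$. Apply this to $N_t=B-\ell(X_{t\wedge\tau},y_j)$, where $B=\max_j\|\ell(\cdot,y_j)\|_\infty$. Since $\Phi$ is Lipschitz on $[0,B]^k$,
$$\mathbb E\sum_{t<\tau}|f(X_{t+1})-f(X_t)|^2\le C,$$
where $C$ does not depend on $D$. Every step except the last changes $f$ by at least $h$, so
$$h^2\,\mathbb E\tau\le C+h^2.\tag{6}$$
In particular, $\tau$ is almost surely finite. Optional stopping for $g_w$ then gives
$$\Pr\nolimits_r[T_w<\tau]\ge1-g_w(r)\qquad(r,w\in D).\tag{7}$$

**Step 3: choosing $D$.** Suppose that $f(\Omega)$ has positive area. For $\omega>0$, the sets
$$\Omega(\omega,m)=\{w\notin D_0:\ g_w\le\omega\text{ within distance }1/m\text{ of }w\}$$
increase to $\Omega\setminus D_0$ as $m\to\infty$. So for some $m_0$, the set $f(\Omega(1/2,m_0))$ has positive outer area. By compactness, some subset $\Omega'\subset\Omega(1/2,m_0)$ of diameter at most $1/m_0$ has an image of outer area $\alpha>0$.

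Fix $\omega\in(0,1/2)$. Lebesgue outer measure is continuous along increasing unions, so for some $m$ the image of $\Omega'\cap\Omega(\omega,m)$ has outer area at least $\alpha/2$. Let $D$ be a maximal subset of $\Omega'\cap\Omega(\omega,m)$ whose $f$-values are at least $h$ apart. The discs of radius $h$ around $f(D)$ cover the image, so
$$|D|\ge\frac{\alpha}{2\pi h^2}.$$

**Step 4: a lower bound on $\mathbb E\tau$.** By compactness, all but at most $L_m$ points $w\in D$ have another point $w'\in D$ within distance $1/m$, where $L_m$ does not depend on $h$. Take such a $w$.

By (7), the chain reaches $w$ before $\tau$ with probability at least $1/2$. After each visit, it reaches $w'$ and returns to $w$ before $\tau$ with probability at least $(1-\omega)^2\ge1-2\omega$. The expected number of visits to $w$ before $\tau$ is therefore at least $1/(4\omega)$. Summing over $w$ and using (6),
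$$C+h^2\ge\frac1{4\omega}\Bigl(\frac\alpha{2\pi}-L_mh^2\Bigr).$$
Letting $h\to0$ gives $C\ge\alpha/(8\pi\omega)$. This is false for small $\omega$. ∎

### B.4 Proof of Lemma A.4

**(i)** Let $\mu$ be the image of $P$ under $\phi$. The function $u=G_\Gamma(\cdot,\mu)$ is the unique minimizer of $\mathcal E_\Gamma(u)-2\int u\,d\mu$. Its maximum $m$ over the support of $\mu$ is nonnegative, since $\int u\,d\mu=\mathcal E_\Gamma(u)$. The truncation $\min\{u,m\}$ has the same integral and no larger energy. It therefore equals $u$.

**(ii)** Subdivide edges so that each $\phi(K_i)$ is a vertex. Attach there a pendant edge of conductance $1/z_i$, with weight zero at its free end. Send $y\in K_i$ to position $\chi_i(y)$ on this edge, and leave $\phi$ unchanged elsewhere. The new map is continuous.

The new Hilbert space is the orthogonal sum of the old one, extended by constants along the pendant edges, and the spaces of functions on those edges that vanish at the base. The latter have kernels $z_i\min\{s,s'\}$, which gives the formula.

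**(iii)** We first map $\Omega$ into a graph with small fibers. Take a finite open cover of mesh $\zeta<\eta/2$ in which each point lies in at most two sets. For small $\zeta$, no set meets two of the $K_i$. For each $i$, merge all the sets that meet $K_i$.

The nerve $N$ of the resulting cover is a finite graph, and a partition of unity gives a continuous map $\phi':\Omega\to N$. This map sends each $K_i$ to a vertex. Points with the same image share a member of the cover, so they are less than $2\eta$ apart.

The oscillation of $\phi$ on each member tends to zero with $\zeta$, because $\phi$ is constant on each $K_i$. Define $g:N\to\Gamma$ by sending the vertex of a member $O$ to a point of $\phi(O)$, and each edge to a shortest path traversed at constant speed. Then $g\circ\phi'\to\phi$ uniformly as $\zeta\to0$. Fix a small $\zeta$. It now suffices to build networks $\Gamma'\supset N$ whose kernels approximate $G_\Gamma(g(x),g(x'))$ uniformly on $N\times N$ and satisfy $G_{\Gamma'}(x,x')<G_{\Gamma'}(x',x')$ for $x\ne x'$.

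Take the disjoint union of $\Gamma$ and $N$, and give the edges of $N$ a small conductance $\sigma$. Mark the vertices of $N$, and mark points along its edges with spacing at most $\sigma^2$. Join each marked point $x$ to $g(x)$ by a new edge of conductance $1/\sigma$, subdividing as needed without changing the energy. Call the result $\Gamma'$.

For a signed measure $\mu$, let $\|\mu\|_\Gamma=\sup\{\int u\,d\mu:\mathcal E_\Gamma(u)\le1\}$. The kernel $G_\Gamma$ is the corresponding inner product of point masses. Restricting a function from $\Gamma'$ to $\Gamma$ does not increase its energy. Conversely, extend a function $u$ on $\Gamma$ by $u\circ g$ on $N$ and by constants on the new edges. The extension has energy at most $(1+C\sigma)\mathcal E_\Gamma(u)$, where $C$ depends only on $g$ and $\Gamma$. Thus, for $\mu$ supported on $\Gamma$,
$$(1+C\sigma)^{-1/2}\|\mu\|_\Gamma\le\|\mu\|_{\Gamma'}\le\|\mu\|_\Gamma.$$
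By polarization, $G_{\Gamma'}\to G_\Gamma$ uniformly on $\Gamma\times\Gamma$ as $\sigma\to0$.

Let $x\in N$ have nearest marked point $\bar x$. Cauchy–Schwarz along the path through $x$, $\bar x$, $g(\bar x)$ and $g(x)$ gives $\|\delta_x-\delta_{g(x)}\|_{\Gamma'}=O(\sqrt\sigma)$, uniformly in $x$. This proves the approximation.

Finally, increase every vertex weight of $\Gamma'$ by a positive amount, small enough to change the energy by a factor arbitrarily close to 1. By the argument for (i), the function $u=G_{\Gamma'}(\cdot,x')$ attains its positive maximum at $x'$. It is affine on each segment cut out by the vertices and $x'$. If it attained its maximum anywhere else, it would therefore do so at a vertex $v\ne x'$. At that vertex, the reproducing property gives
$$\kappa_vu(v)=\sum_{e\ni v}c_e\,\partial_eu(v)\le0,$$
where the derivatives point away from $v$. This contradicts $\kappa_vu(v)>0$. ∎

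## C Auxiliary Results

**Lemma C.1.** *A law $\nu_{s,t}$ on $(0,\infty)$ satisfying (1) exists, and it has infinite mean.*

*Proof.* Let $L(t)$ be the last time at which a standard Brownian motion in $\mathbb R^4$, started at the origin, has norm at most $\sqrt{2t}$. Getoor (1979) shows that $L$ has independent increments and that $L(t)$ has density $tz^{-2}e^{-t/z}$, which is the density of $\mathrm{Fr}(t)$. Take $R=L(t)-L(s)$, which is positive by path continuity. Moreover, $\mathbb ER\ge\mathbb E\min\{L(t),T\}-\mathbb E\min\{L(s),T\}$, and the right side grows like $(t-s)\log T$. ∎

**Lemma C.2.** *Let $Z_i\sim\mathrm{Fr}(\alpha_i)$ be finitely many independent variables, with $t=\sum_i\alpha_i>0$.*

- *(i) Their maximum has law $\mathrm{Fr}(t)$. The maximizing index is almost surely unique, is independent of the maximum, and equals $i$ with probability $\alpha_i/t$.*
- *(ii) If $\alpha_1>0$, then $\mathbb E[Z_1\mathbf 1\{Z_1\le Z_2\}]=\alpha_1\log(1+\alpha_2/\alpha_1)$.*
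- *(iii) Let the winning margin $\Delta$ be the largest variable minus the second largest, where the latter is zero if there is only one variable. Then $\Pr[\Delta\le s]\le2s/t$.*

*Proof.* Part (i) is the standard property of the exponential variables $1/Z_i$. For (ii), the substitution $x=1/z$ gives Frullani's integral
$$\alpha_1\int_0^\infty\bigl(e^{-\alpha_1x}-e^{-(\alpha_1+\alpha_2)x}\bigr)\frac{dx}x.$$
For (iii), scale so that $t=1$. Then
$$\Pr[\Delta>s]=\sum_i\int_s^\infty\frac{\alpha_i}{z^2}\,e^{-\alpha_i/z}\,e^{-(1-\alpha_i)/(z-s)}\,dz\ge\int_s^\infty\frac{e^{-1/(z-s)}}{z^2}\,dz=\int_0^\infty\frac{e^{-x}\,dx}{(1+sx)^2}\ge1-2s.\qquad∎$$

**Theorem C.3** (Hurewicz and Wallman, 1941, Chapters V and VI). *Let $\Omega$ be a compact metric space.*

- *(i) If $\dim\Omega\ge2$, there are a continuous map $f_0:\Omega\to\mathbb R^2$ and $\eta>0$ such that every continuous map within $\eta$ of $f_0$ takes the value $0$.*
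- *(ii) If $\dim\Omega\le1$, then $\Omega$ is homeomorphic to a subset of $\mathbb R^3$.*
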